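# Stopping at the Leaf: Trajectory-Based State Abstraction Cannot Compress a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TTree algorithm of Uther and Veloso builds an abstract Semi-Markov Decision Process (SMDP) from trajectories that start in a leaf of a tree and stop on leaving it. We ask how many leaves such a model needs in order to be approximately right. We answer this for a weakly controlled random walk on an $N^d$ grid whose value functions are linear or quadratic. If the model evaluates the constant policies to a small accuracy, independent of $N$, then almost every leaf is a single state, and almost every state has its own leaf. This holds for every partition, every choice of start distributions, and every memoryless rule for stopping earlier. Letting trajectories run into neighboring leaves removes the obstacle in one dimension. In two or more dimensions it does not: for any fixed bound on the overlap and any stopping rule, sufficient accuracy requires $\Omega(N^d)$ leaves.

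## 1 Introduction

Large Markov Decision Processes are often solved by building a smaller model and solving that instead. State abstraction shrinks the model by merging states. Temporal abstraction shrinks it by letting one transition stand for many steps, which normally requires a termination criterion for each abstract action [1].

The TTree algorithm [2] makes the first kind of abstraction supply the second. An abstract action is followed from a random state of a leaf until the agent leaves that leaf. Uther and Veloso prove that the abstract policy is optimal once the trajectory values are exactly constant on each leaf. They also argue that, before this point, trajectories give a better model than single transitions, because they invoke the Markov assumption less often.

In this paper we ask whether such a model can be accurate while it is still much smaller than the original problem. For a random walk on a grid we show that it cannot, even with the best possible leaves and start distributions. The bound has the best possible leading constant: the fraction of states that share a leaf tends to zero with the permitted error and the strength of the control, uniformly in the size of the grid. We then consider trajectories that may leave their leaves, and find that dimension one differs from all higher dimensions.

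## 2 Leaves as Termination Criteria

Consider a simple random walk on a line divided into leaves of $k$ consecutive states. From a uniform start the walk leaves its leaf after $(k+1)(k+2)/6$ steps on average, and the abstract state then moves a distance $k$. The model therefore multiplies the variance per unit time by
$$\frac{6k^2}{(k+1)(k+2)}.$$
If the walk has a drift, the model multiplies the drift by $2k/(k+1)$, because the exits are at distance $(k+1)/2$ from the center of the leaf while the next centers are at distance $k$.

Both factors equal 1 when $k=1$, and they tend to 6 and 2 as $k$ grows. They do not depend on the length of the line, and no rescaling of time corrects both.

One might hope to cancel these errors by varying the sizes and shapes of the leaves, using disconnected leaves, biasing the start points, or stopping some trajectories early. We rule out all of these together. There is no restriction on how long a trajectory lasts.

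## 3 Definitions

The states are $\Lambda=\{1,\dots,N\}^d$, with $N\ge2$. Each action moves the agent by a random step $\xi\in\{\pm e_1,\dots,\pm e_d\}$. Leaving $\Lambda$ ends the episode. The discount factor is $\gamma=1-N^{-2}$, which matches the time needed to cross the grid.

Fix a control strength $\theta\in(0,1/2]$ and put $\beta=\theta/N$. There are $2d+1$ actions, each with an associated function $f_a$:

| Action | Probability of step $\xi$ | $f_a(x)$ |
|---|---|---|
| $a_0$ | $1/2d$ | $\lvert x\rvert^2/N^2$ |
| $a_i$, $1\le i\le d$ | $1/2d$ | $x_i/N$ |
| $b_i$, $1\le i\le d$ | $(1+\beta\xi_i)/2d$ | $x_i/N$ |

The rewards have the potential-based form of [3]:
$$R(x,a)=f_a(x)-\gamma\,E_a[f_a(x+\xi);\ x+\xi\in\Lambda].\tag{1}$$
This is a smooth running reward of order $N^{-2}$ together with a bounded payoff on exit. By telescoping, the policy that always performs $a$ has value $f_a$. These constant policies are among the abstract actions that TTree generates automatically.

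We write $|C|$ for the size of a finite set, $\operatorname{vol}$ for Lebesgue measure, and $h_P(z)=\max_{p\in P}p\cdot z$ for the support function of a compact convex set $P$. The letters $c,c'$ denote positive constants that depend only on $d$ and may change from line to line. The same convention applies to $O(\cdot)$.

## 4 Trajectory Models

### 4.1 Defining the Abstract SMDP

A *trajectory model* is a partition of $\Lambda$ into arbitrary sets, called *leaves*, with a start distribution $\nu_C$ on $C$ and a stopping rule for each leaf $C$. A trajectory starts at $X_0\sim\nu_C$ and takes $\sigma\ge1$ steps. The rule may use the trajectory so far and private coin flips, and it always stops outside $\Lambda$. As in TTree, neither $\nu_C$ nor the rule depends on the action.

The abstract value of always performing $a$ solves
$$\bar V^a(C)=E_a\Big[\sum_{n<\sigma}\gamma^nR(X_n,a)+\gamma^\sigma\bar V^a(C')\Big],\tag{2}$$
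where $C'$ is the leaf containing $X_\sigma$, and the last term is zero if $X_\sigma\notin\Lambda$. The model is *$\varepsilon$-accurate* if
$$|\bar V^a(C)-f_a(x)|\le\varepsilon\qquad\text{for all }a,\ C\text{ and }x\in C.$$

A model is *confined* if its trajectories always stop on leaving their leaf, if not before. It is *memoryless* if the probability of stopping after a step depends only on the starting leaf and the state just reached, as with the Markov options of [1].

The *footprint* $D_C$ is the set of states from which a trajectory of $C$ can take a step. The *overlap* of the model is $N^{-d}\sum_C|D_C|$. A confined model has overlap at most 1.

The abstract SMDP defined by equations 6–9 of [2] is confined and memoryless. So is ordinary one-step aggregation with arbitrary weights. TTree with a finite MAXTIME cutoff is confined.

### 4.2 Runs

A *run* from a leaf performs a trajectory, restarts from the start distribution of the leaf reached, and repeats. It ends on leaving $\Lambda$ or after $\kappa$ steps in total, where $\kappa$ is independent of everything else and $P(\kappa>n)=\gamma^n$. Then $\bar V^a(C)$ is the expected undiscounted reward of a run from $C$.

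Let $n^*$ be the number of steps in the run, $W^*$ their sum, and $X^*$ the position just after the last step. The restarts affect $X^*$ but are not included in $W^*$. From now on $E$ refers to unbiased steps and $E^i$ to the steps of $b_i$.

A step landing at $y$ is the last one with probability $1-\gamma1_\Lambda(y)$. Moreover, (1) can be written as
$$R(x,a)=E_a\big[f_a(x+\xi)(1-\gamma1_\Lambda(x+\xi))\big]-E_a\big[f_a(x+\xi)-f_a(x)\big].$$
Summing along the run gives
$$N\bar V^{a_i}=EX_i^*,\qquad N\bar V^{b_i}=E^i[X^*_i-\beta n^*/d],\qquad N^2\bar V^{a_0}=E[|X^*|^2-n^*].\tag{3}$$

Define the *position* of a leaf to be $\varphi(C)=EX^*$ for a run from $C$. Consider the first trajectory of that run, cut short if the run ends. From now on $\sigma$ is its length and $W$ is the sum of its steps. Put
$$U=\begin{cases}\varphi(C')-\varphi(C)&\text{if the run continues in leaf }C',\\ X^*-\varphi(C)&\text{if the run ends.}\end{cases}$$
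Thus $W$ is the real displacement and $U$ is the abstract one. Both have mean zero. Finally, let
$$t(C)=E\sigma=E|W|^2,\qquad e(C)=E|U-W|^2.$$

### 4.3 Discussion of Earlier Work

For one-step aggregation, the standard error bound is the variation of the value within a cell divided by $1-\gamma$ [4, 5]. Bayraktar and Kara [6] obtain related bounds for sampled diffusions, with arbitrary cells and weights. These are sufficient conditions for accuracy. They leave open whether errors can be made to cancel, or avoided by using trajectories.

In chemical physics it is known that lumping a diffusion distorts its kinetics and that milestoning [7] behaves better. Hartich and Godec [8] show this for particular partitions, and also study the effect of a driving force. Aznagulov [9] bounds from below the size of any reversible chain that reproduces two modes of the Wright–Fisher diffusion. There the number of states needed is determined by the accuracy alone. We know of no earlier lower bound that covers all partitions and start distributions for trajectories stopped on exit.

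Several of our tools are classical. Lemma 1 is a near-equality case of the Cramér–Rao inequality, used in the manner of fluctuation–response bounds [10]. Lemmas 2 and 3 adapt the Alexandrov–Bakelman–Pucci contact argument, whose discrete form appears in [11]. Section 5.4 uses optimal transport [12, 13] with the arithmetic–geometric mean inequality, as in the transport proof of the isoperimetric inequality.

## 5 Proof of the Lower Bounds

### 5.1 Assumptions

We assume that the abstract SMDP is computed exactly, so none of the error is due to sampling. Put
$$\eta=\theta+\varepsilon/\theta.$$

**Theorem 1.** *In an $\varepsilon$-accurate model that is confined and memoryless, at most $c\,\eta^{1/4}N^d$ states belong to leaves with more than one state. In particular, when $\theta=\sqrt\varepsilon$ there are at least $(1-c\,\varepsilon^{1/8})N^d$ leaves.*

**Theorem 2.** *Let $d\ge2$ and $M\ge1$. There are $\eta_M,c_M>0$, depending only on $d$ and $M$, such that if $\eta\le\eta_M$, every $\varepsilon$-accurate model with overlap at most $M$ has at least $c_MN^d$ leaves.*

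We may assume that $\eta$ is smaller than any given constant depending on $d$. We may also assume that $1/N\le2\varepsilon$, since otherwise accuracy for $a_1,\dots,a_d$ makes every leaf a single state. In particular $1/N\le\eta$. The model is assumed $\varepsilon$-accurate through Section 5.4.

The proof proceeds as follows. Accuracy forces $U$ to be close to $W$. This lets us assign convex sets to the leaves whose volumes total almost $N^d$. A single state can account for volume about 1, but a larger confined leaf accounts for strictly less than 1 per state, which gives Theorem 1. For Theorem 2 we show that trajectories spend too much time near their start points.

### 5.2 Accurate Models

**Lemma 1.** *If $C_1,C_2,\dots$ are the leaves in which the trajectories of a run start, then $E\sum_je(C_j)\le c\eta N^2$ for every choice of $C_1$.*

Let $Y=X^*-\varphi(C_1)$, so that $EY=0$ and $|Y|\le cN$. The differences $U-W$ of successive trajectories are martingale differences with sum $Y-W^*$. Hence
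$$E\sum_je(C_j)=E|Y|^2-2E[Y\cdot W^*]+En^*.\tag{4}$$
Accuracy and (3) give
$$E|Y|^2=En^*+O(\varepsilon N^2),\qquad E^iY_i=\beta E^in^*/d+O(\varepsilon N).\tag{5}$$

Generate the run from an infinite sequence of independent steps $\xi^1,\xi^2,\dots$, and let $L_n=\prod_{j\le n}(1+\beta\xi^j_i)$. The start distributions and stopping rules do not depend on the action, so $L=L_{n^*}$ is the likelihood ratio of the biased run to the unbiased one. We have
$$L-1-\beta W_i^*=\beta\sum_{j\le n^*}(L_{j-1}-1)\xi^j_i.$$
Put $q=\beta^2/d$. Since $n^*\le\kappa$, the second moment of this expression is at most
$$q\sum_{j\ge0}\gamma^j\big((1+q)^j-1\big)\le\theta^2\Big(\frac1{1-\theta^2}-1\Big)\le2\theta^4.$$
It follows that $E(L-1)^2\le c\theta^2$. Also $E(n^*)^2\le2N^4$. By Cauchy–Schwarz,
$$E^iY_i=\beta E[Y_iW_i^*]+O(\theta^2N),\qquad E^in^*=En^*+O(\theta N^2).$$
With (5) this gives $E[Y_iW^*_i]=En^*/d+O(\eta N^2)$. The terms $En^*$ in (4) now cancel. *q.e.d.*

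**Lemma 2.** *There is a cube $Q\subset[1,N]^d$ with $\operatorname{vol}Q\ge(1-c\eta^{1/4})N^d$, and for each leaf there is a function $Y_C$ of its trajectory, with the following property. For every convex $\Phi:\mathbb R^d\to\mathbb R$ whose subgradients lie in $Q$, some leaf $C$ satisfies both*
$$\Phi(\varphi(C)+U)-\Phi(\varphi(C))\le Y_C\quad\text{almost surely}\tag{6}$$
*and*
$$EY_C\le\tfrac12(1+c\eta^{1/4})\,t(C),\qquad e(C)\le c\sqrt\eta\;t(C).\tag{7}$$

Let $w(C)$ be $\eta^{-1/2}E\sum_je(C_j)$ for a run from $C$. By Lemma 1, $0\le w\le c\sqrt\eta N^2$. By accuracy, each $p\in[1,N]^d$ is within $c\varepsilon N$ of the position of some leaf. We can therefore choose $H=c\sqrt\eta N^2$ so that every such $p$ has a leaf with
$$|\varphi(C)-p|^2+w(C)\le H.$$
Let $Q=[1+\sqrt H,\,N-\sqrt H]^d$, which has the stated volume.

After a trajectory, let $w'$ be $w(C')$ if the run continues, $H$ if it ends inside $\Lambda$, and $0$ if it ends outside. Define
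$$Y_C=\varphi(C)\cdot U+\tfrac12\big(|U|^2+w'-w(C)\big).$$
The run ends inside $\Lambda$ during this trajectory with probability at most $t/N^2$. Thus
$$2EY_C\le(\sqrt t+\sqrt e)^2-\eta^{-1/2}e+Ht/N^2.\tag{8}$$

Given $\Phi$, with convex conjugate $\Phi^*$, put
$$\Theta(z)=|z|^2-2\Phi(z)=\min_{p\in Q}\big(|z-p|^2+2\Phi^*(p)-|p|^2\big).$$
Add a constant to $\Phi$ so that $2\Phi^*(p)-|p|^2$ has minimum zero on $Q$, attained at $p_0$. Then
$$\operatorname{dist}(z,Q)^2\le\Theta(z)\le|z-p_0|^2.$$

Choose $C$ to minimize $\Theta(\varphi(C))+w(C)$. The minimum is at most $H$. If the run ends, whether inside or outside $\Lambda$, then $\Theta(X^*)+w'\ge H$. So for every outcome
$$\Theta(\varphi(C)+U)+w'\ge\Theta(\varphi(C))+w(C),$$
which is (6). Jensen's inequality then gives $EY_C\ge0$. By (8), $\eta^{-1/2}e\le3t+2e$, which gives the second part of (7). Substituting this into (8) gives the first. *q.e.d.*

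**Lemma 3.** *Let $\xi$ be an unbiased step, and let $\Delta$ have mean zero and satisfy $E|\Delta-\xi|^2\le\delta^2$, where $\delta\le1/4d$. If $P$ is compact and convex and $Eh_P(\Delta)\le\lambda/2$, then $\operatorname{vol}P\le(\lambda/(1-2d\delta))^d$.*

Since $E\Delta=0$, we may translate $P$ to contain the origin. Let $\ell$ be the sum of its widths along the coordinate axes. Then $Eh_P(\xi)=\ell/2d$, and $h_P$ is $\ell$-Lipschitz. Hence $\ell/2d-\ell\delta\le\lambda/2$. Finally, $\operatorname{vol}P\le(\ell/d)^d$. *q.e.d.*

### 5.3 Confined Trajectories

**Lemma 4.** *There are $s,c_0>0$, depending only on $d$, with the following property. Let $C$ be a leaf of a confined memoryless model, with $|C|\ge2$ and $e\le s^3t$. If $P$ is compact and convex and $Eh_P(U)\le(1+s)t/2$, then $\operatorname{vol}P\le(1-c_0)|C|$.*

We may assume $\operatorname{vol}P\ge3/2$, since otherwise $\operatorname{vol}P\le\frac34|C|$. For small $s\le1/8d$ we construct a set $\Omega$ with
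$$(1+c'\sqrt s)\operatorname{vol}P\le\operatorname{vol}\Omega\le(1+cs)|C|,\tag{9}$$
where $c$ and $c'$ do not depend on $s$. Fixing $s$ small enough then proves the lemma.

*Construction.* A trajectory is a finite Markov chain whose transient states are the points of $C$ and whose absorbing states are labeled by the value of $U$. For every state $x$ of this chain let $T(x)=E_xU$. Up to scaling and centering, its coordinates are the $\tilde T$ functions of [2] for $a_1,\dots,a_d$.

Let $\Delta$ be the change in $T$ over one step, so that $E_x\Delta=0$. Let $u(x)$ be the expected number of steps taken from $x$. Then $\sum u=t$, and orthogonality of martingale differences gives
$$e=\sum_{x\in C}\nu_C(x)|T(x)|^2+\sum_{x\in C}u(x)E_x|\Delta-\xi|^2.$$
Call $x\in C$ *good* if $E_x|\Delta-\xi|^2\le s^2$. The other states have total $u$-weight at most $st$.

Put $\alpha=1+8s$ on good states and $\alpha=-1$ on the others, and define
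$$\Psi(x)=E_x\Big[h_P(U)+\tfrac s2|U|^2-\tfrac12\sum_{n<\sigma}\alpha(X_n)\Big],$$
with an empty sum at absorbing states. The expected change in $\Psi$ over a step from $x$ is $\alpha(x)/2$. We have $E|U|^2\le2t$ and
$$\sum u\alpha\ge\big((1+8s)(1-s)-s\big)t>(1+3s)t.$$
So $\Psi$ has negative mean under $\nu_C$, while $T$ has mean zero. Consequently the convex function
$$F(p)=\max_x\big(p\cdot T(x)-\Psi(x)\big),$$
with the maximum over all states of the chain, is positive everywhere. Let
$$\Omega=\{p:\operatorname{dist}(p,P)^2<2sF(p)\}\supset P.$$

*The upper bound in (9).* An absorbing state contributes at most $\operatorname{dist}(p,P)^2/2s$ to the maximum. For $p\in\Omega$ the maximum is therefore attained at some $x\in C$. If $x'$ is the state after one step from $x$, then
$$S=\Psi(x')-\Psi(x)-p\cdot\Delta\ge0,\qquad E_xS=\alpha(x)/2.$$
In particular $x$ is good. The set of all $p$ for which this $x$ attains the maximum is closed and convex, and each of its points satisfies $p\cdot\Delta\le\Psi(x')-\Psi(x)$. Lemma 3, applied to its intersections with large balls, bounds its volume by $1+cs$. Summing over $x$ gives the upper bound.

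*The lower bound in (9).* Divide $P$ into parallel chords. On a chord $I$ of positive length, $F$ attains its maximum at an endpoint, and by convexity it does not decrease beyond that endpoint. So $\Omega$ contains an extension of $I$ of length $(2s\max_IF)^{1/2}$. Integrating over the chords gives
$$\operatorname{vol}\Omega-\operatorname{vol}P\ge\sqrt{2s}\int(\max_IF)^{1/2}\,dI.\tag{10}$$
It remains to choose the direction so that the integral is at least $c'\operatorname{vol}P$.

Let $p\in P$, with maximizer $x$ and slack $S$ as above. Using $x$ and $x'$ as candidates in the definition of $F$ shows that, for all $z$, almost surely
$$F(p+z)\ge F(p)+z\cdot T(x)+(z\cdot\Delta-S)_+.\tag{11}$$

First suppose that $\operatorname{diam}P\ge24d$. For $|z|=6d$, taking expectations in (11) for $z$ and for $-z$ gives
$$F(p+z)+F(p-z)-2F(p)\ge E_x|z\cdot\Delta|-\alpha(x)\ge|z|(1/d-s)-2\ge1.$$
On a chord of length $\ell\ge12d$, summing these second differences and using $F>0$ gives
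$$\max_IF\ge\tfrac12\lfloor\ell/12d\rfloor^2\ge c'\ell^2.$$
Take the chords parallel to a diameter, and shrink $P$ by a factor $1/2$ about a point of that diameter. Every point of the shrunken copy lies on a chord of length at least $12d$. Such chords therefore carry volume at least $2^{-d}\operatorname{vol}P$, and the integral in (10) is at least $c'\operatorname{vol}P$.

Now suppose that $\operatorname{diam}P<24d$. Let $P_0=\{p\in P:F(p)\le\mu\}$, where $\mu$ is a small constant depending only on $d$. We claim that $\operatorname{vol}P_0\le5/4$.

If not, the convex set $P_0$ contains a ball whose radius depends only on $d$. Let $p$ be its center. Since $0<F\le\mu$ on this ball, (11) gives $|T(x)|\le c\mu$. Applying (11) again, $z\cdot\Delta\le S+c\mu$ whenever $p+z\in P_0$. Hence $E_xh_{P_0}(\Delta)\le\alpha(x)/2+c\mu$. Lemma 3 gives $\operatorname{vol}P_0\le1+cs+c\mu<5/4$, a contradiction.

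Thus $F>\mu$ on a part of $P$ of volume at least $1/4$. In any direction, the chords meeting this part have total cross-section at least $1/96d$. The integral in (10) is at least $\sqrt\mu/96d$. This is at least $c'\operatorname{vol}P$, because $P$ has bounded diameter. *q.e.d.*

**Proof of Theorem 1.** For each leaf satisfying (7), let
$$P_C=\{p\in Q:p\cdot U\le Y_C\text{ almost surely}\}.$$
These sets are compact and convex. Lemma 2, applied to linear $\Phi$, shows that they cover $Q$. The pair $(U,Y_C)$ takes finitely many values, so each nonempty $P_C$ satisfies $Eh_{P_C}(U)\le EY_C$.

If $C$ is a single state then $\sigma=1$, and Lemma 3 gives $\operatorname{vol}P_C\le1+c\eta^{1/4}$. For larger leaves Lemma 4 applies, since $\eta$ is small. If $m$ states belong to larger leaves, then
$$(1-c\eta^{1/4})N^d\le(1+c\eta^{1/4})(N^d-m)+(1-c_0)m.$$
Hence $m\le c\eta^{1/4}N^d$. *q.e.d.*

### 5.4 Overlapping Trajectories

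We use two standard estimates for simple random walk [14]. The probability of being at any given point after $n$ steps is at most $cn^{-d/2}$. Also, from the center of a ball of radius $r$, each exit point has probability at most $cr^{1-d}$. Averaging the second estimate over radii gives the mean value inequality: a nonnegative subharmonic function on a ball is, at the center, at most $c$ times its average.

**Lemma 5.** *Let $d\ge2$. For every $\omega\ge1$ there are $\rho>0$ and $L_0\ge1$, with $\omega\rho^d\le1$, such that the following holds for $L\ge L_0$. Let $W_n$ be a simple random walk from $0$. Let $\sigma$ be a possibly randomized stopping time such that $W_n\in D$ for $n<\sigma$, where $|D|\le L^d$. Then*
$$E\,\#\{n<\sigma:|W_n|\le\rho L\}\ge\omega\rho^d\,E\sigma.$$
*Moreover, the expected time to leave $D$ from any point is at most $cL^2$.*

From any point, the probability of staying in $D$ for $\lceil kL^2\rceil$ steps is at most $ck^{-d/2}$. Iterating this with a large constant $k$ proves the last assertion.

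Let $g(x)$ be the expected number of visits to $x$ before time $\sigma$. It vanishes outside $D$. It is subharmonic away from $0$, since every visit to $x\ne0$ follows a visit to a neighbor.

Put $r=\rho L$, which we may assume large. Let $B=\{|x|\le r/2\}$ and $m=\sum_{|x|\le r}g(x)$. At any point where a walk can enter $B$, the mean value inequality on a ball of radius $r/4$ gives $g\le cmr^{-d}$. By optional stopping, $g(x)\le cmr^{-d}\pi(x)$ outside $B$, where $\pi(x)$ is the probability of reaching $B$ from $x$ before leaving $D$. Therefore
$$E\sigma\le m\rho^{-d}\Big(\rho^d+cL^{-d}\sum_{x\in D}\pi(x)\Big).$$

We must make the bracket at most $1/\omega$. Points with $|x|\le L/k$ contribute at most $ck^{-d}$ to it for large $L$. Walks that stay in $D$ longer than $kL^2$ contribute at most $ck^{-d/2}$. Fix $k$ large. The remaining walks start at distance at least $L/k$ from the origin and reach $B$ within $kL^2$ steps. Brownian motion does not hit points when $d\ge2$. By Donsker's theorem, the probability of this event is therefore uniformly small once $\rho$ is small and then $L$ is large. *q.e.d.*

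We also use the following result of Brenier and McCann [12, 13]. Let $\varrho$ be a bounded positive density on a cube $Q'$, with total mass $\operatorname{vol}Q$. Then there is a convex $\Phi_0:\mathbb R^d\to\mathbb R$ with subgradients in $Q$ such that the absolutely continuous part of the measure $D^2\Phi_0$ has determinant $\varrho$ almost everywhere on $Q'$. By the arithmetic–geometric mean inequality, $\operatorname{tr}D^2\Phi_0\ge d\varrho^{1/d}$ as measures on $Q'$.

**Proof of Theorem 2.** Let $\omega$ be a large constant multiple of $M$. Take $\rho$ and $L_0$ from Lemma 5, and put $\delta=\rho^d$. Let $\chi$ be the probability density on $\mathbb R^d$ proportional to $\exp(-\delta|z|)$, and choose $r_0$ so that it gives mass at least $1-\delta$ to the ball of radius $r_0$. Increase $L_0$ so that $\rho L_0\ge r_0$. Since $N\ge1/\eta$, we may also assume $\delta N\ge r_0+1$.

Suppose that there are at most $N^d/L_0^d$ leaves. We construct a function $\Phi$ that contradicts Lemma 2 for small $\eta$.

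*The test function.* Put $L_C=\max(L_0,|D_C|^{1/d})$, so that $\sum_CL_C^d\le(M+1)N^d$. Let $A$ be the union of the balls of radius $3\rho L_C$ about the points $\varphi(C)$. Then $\operatorname{vol}A\le cM\delta N^d$.

On $Q'=[-\delta N,(1+\delta)N]^d$ take $\varrho=\lambda^d(1+1_A)^d$, with $\lambda$ chosen to give total mass $\operatorname{vol}Q$. Then
$$\lambda\ge1-cM\delta-c\eta^{1/4}.$$
Let $\Phi=\Phi_0*\chi$. It is convex and twice continuously differentiable, and its gradient lies in $Q$. The form of $\chi$ gives the matrix inequality
$$D^2\Phi(z+y)\ge\exp(-\delta|y|)\,D^2\Phi(z).\tag{12}$$
On $[0,N+1]^d$ we have $\operatorname{tr}D^2\Phi\ge d\lambda(1-\delta)$. At points of this cube within $2\rho L_C$ of some $\varphi(C)$, the lower bound is twice as large.

*One step.* Let $C$ be the leaf that Lemma 2 supplies for $\Phi$, and write $\varphi=\varphi(C)$ and $r=\rho L_C$. Let $\mathcal F_n$ contain the start state and the first $n$ steps and stopping decisions. Let $W_n$ be the sum of those steps, and put
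$$Z_n=\varphi+E[U\mid\mathcal F_n]\in[0,N+1]^d.$$
The martingale $Z_n-\varphi-W_n$ has final second moment $e$.

Write $\Delta=Z_{n+1}-Z_n$. Call a time $n<\sigma$ *good* if $E[|\Delta-\xi|^2\mid\mathcal F_n]\le\delta^2$, where $\xi$ is the next step. The expected number of other times is at most $e/\delta^2$.

At a good time let $\Gamma=D^2\Phi(Z_n)$, and let $\Delta'$ be the projection of $\Delta$ onto the unit ball. Then $|\Delta'-\xi|\le|\Delta-\xi|$. Convexity and (12) give
$$\Phi(Z_n+\Delta)-\Phi(Z_n)-\nabla\Phi(Z_n)\cdot\Delta\ge\tfrac12\exp(-\delta)\,\Delta'\cdot\Gamma\Delta'.$$
Since $E[\xi\cdot\Gamma\xi\mid\mathcal F_n]=\operatorname{tr}\Gamma/d$, the triangle inequality yields
$$E[\Phi(Z_{n+1})-\Phi(Z_n)\mid\mathcal F_n]\ge(1-c\delta)\operatorname{tr}\Gamma/2d.\tag{13}$$
At the other times the left side is nonnegative. Also $E\Phi(Z_0)\ge\Phi(\varphi)$.

*Summing the steps.* By Doob's inequality, $|Z_n-\varphi-W_n|$ ever exceeds $r$ with probability at most $e/r^2$. When it does, at most $cL_C^2$ steps remain in expectation. Applying Lemma 5 conditionally on the start state, we obtain
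$$E\,\#\{n<\sigma:|Z_n-\varphi|\le2r\}\ge\omega\delta t-ce/\rho^2.$$
These are times at which the lower bound on $\operatorname{tr}\Gamma$ doubles. Summing (13) and using (6) and (7) gives
$$1+c\eta^{1/4}\ge\big(1-cM\delta-c\eta^{1/4}\big)\big(1+\omega\delta-c\sqrt\eta/\delta^2\big).$$
The constants $c$ here do not depend on $\omega$, so we may have chosen $\omega\ge8cM$. Since $\omega\delta\le1$, the right side tends to at least $1+\frac34\omega\delta$ as $\eta\to0$, while the left side tends to 1. This is a contradiction for $\eta\le\eta_M$, and the theorem holds with $c_M=L_0^{-d}$. *q.e.d.*

### 5.5 Leaving the Leaf

Two familiar constructions show that the lower bounds come from the stopping rules, and that the domain itself is easy to compress.

First, let $d=1$ and let $k$ be a proper divisor of $N+1$. Call the multiples of $k$ *milestones*, and assign each state to the leaf of its nearest milestone in $\Lambda$. Start each trajectory at the leaf's milestone and stop it at an adjacent one, as in [7]. Restarting never moves the agent, so the abstract values are exact at the milestones. The model is memoryless and $O(k/N)$-accurate, with fewer than $N/k$ leaves and overlap at most 2. Thus Theorem 1 fails without confinement, and Theorem 2 fails in dimension one.

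Second, in any dimension, use boxes of side at most $k$, and run each trajectory for $m$ steps unless it leaves $\Lambda$. A restart changes $f_a$ by at most $ck/N$. Telescoping (1) in (2) bounds the error by
$$\frac{ck/N}{1-\gamma^m}\le\frac{ck}{N}\Big(1+\frac{N^2}{m}\Big).$$
If $m$ is a fixed fraction of $N^2$, the number of leaves needed for accuracy $\varepsilon$ is bounded independently of $N$. The overlap of this model grows as $\varepsilon$ decreases. Theorem 2 shows that, for $d\ge2$ and $\theta=\sqrt\varepsilon$, the same must happen in every model with $o(N^d)$ leaves.

## 6 Consequences for Policies

Errors in the abstract values also lead to wrong decisions. For each action $a$ and each sign, define a *stopping task* with two actions. *Continue* has the dynamics of $a$ and reward $\pm R(x,a)$. *Quit* pays $\pm f_a(x)-g$ and ends the episode. In each of these $4d+2$ tasks it is optimal always to continue, and quitting loses $g$.

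**Corollary 1.** *For every $\delta\in(0,1)$ there are $\theta,g>0$, independent of $N$, with the following property. Take a confined memoryless model with at most $(1-\delta)N^d$ leaves, in which every $f_a$ varies by at most $g$ on each leaf. Then in one of the stopping tasks, every deterministic optimal abstract policy loses $g$ from some state.*

Suppose that always continuing is abstractly optimal in every task. Comparing it with quitting gives
$$\pm\bar V^a(C)\ge\pm\sum_x\nu_C(x)f_a(x)-g$$
for both signs, so the model is $2g$-accurate. Take $g=\theta^2/2$, so that $\eta=2\theta$. For small $\theta$ this contradicts Theorem 1. Hence in some task every deterministic optimal abstract policy quits in some leaf. *q.e.d.*

If TTree's random abstract action is also available, the loss is at least $g/2$, since that action quits at once with probability $1/2$.

With a single leaf, TTree's model never restarts a trajectory, and it solves all of these tasks exactly. So does the model with one leaf per state. The failure occurs at the fine trees in between. This is consistent with the optimality theorem of [2], which assumes exactly constant trajectory values.

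The corollary concerns one partition used for a fixed finite list of tasks. Theorems 1 and 2 concern a single SMDP, and allow the whole model to be tuned to it.

## 7 Conclusion

We have shown that a model which ends its abstract actions at leaf boundaries needs almost one leaf per state to evaluate a weakly controlled random walk accurately. No choice of leaves, start distributions or memoryless early stopping avoids this. Overlap 2 repairs the model on a line, while no fixed overlap repairs it at all accuracies in higher dimensions.

The results assume accuracy at every state, and start distributions and stopping rules that are shared by the actions. We have not optimized the exponent in Theorem 1 or the constants in Theorem 2. The rate at which the overlap must grow as the error decreases remains open.

## References

1. Sutton, R.S., Precup, D., Singh, S.: Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence* **112** (1999) 181–211
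2. Uther, W.T.B., Veloso, M.M.: TTree: Tree-based state generalization with temporally abstract actions. In: Adaptive Agents and Multi-Agent Systems. Springer (2003). Shorter version in SARA 2002
3. Ng, A.Y., Harada, D., Russell, S.: Policy invariance under reward transformations: Theory and application to reward shaping. In: ICML (1999)
4. Tsitsiklis, J.N., Van Roy, B.: Feature-based methods for large scale dynamic programming. *Machine Learning* **22** (1996) 59–94
5. Li, Y., Bertsekas, D.: An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324 (2025)
6. Bayraktar, E., Kara, A.D.: Approximate Q-learning for controlled diffusion processes and its near optimality. arXiv:2203.07499 (2022)
7. Faradjian, A.K., Elber, R.: Computing time scales from reaction coordinates by milestoning. *Journal of Chemical Physics* **120** (2004) 10880–10889
8. Hartich, D., Godec, A.: Violation of local detailed balance despite a clear time-scale separation. arXiv:2111.14734 (2021)
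9. Aznagulov, M.: How many states does an exact relaxation model need? Sharp state complexity and geometric obstructions for reversible chains. arXiv:2611.27406 (2026)
10. Dechant, A., Sasa, S.: Fluctuation–response inequality out of equilibrium. *Proceedings of the National Academy of Sciences* **117** (2020) 6430–6436
11. Kuo, H.J., Trudinger, N.S.: Linear elliptic difference inequalities with random coefficients. *Mathematics of Computation* **55** (1990) 37–53
12. Brenier, Y.: Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* **44** (1991) 375–417
13. McCann, R.J.: A convexity principle for interacting gases. *Advances in Mathematics* **128** (1997) 153–179
14. Lawler, G.F., Limic, V.: Random Walk: A Modern Introduction. Cambridge University Press (2010)
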